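# Momentum draws posterior samples in dimensions where natural gradient descent cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith et al. (2018) argued that minibatch noise turns natural gradient descent (NGD) into a posterior sampler. We determine how accurate a sampler of this kind can be, for Bayesian linear regression with $N$ examples, $d$ parameters and true minibatches. We measure error by the squared Wasserstein distance between prediction vectors. When leverages are bounded away from one, NGD has error $\Omega(d^2/N)$ at every learning rate and batch size. However, a momentum optimiser with no Fisher matrix and no injected noise has error $O(d/N)$ at small learning rates, for Gaussian inputs of any covariance. This rate is optimal among optimisers that combine gradients linearly with label-independent coefficients. The range of accurate sampling therefore grows from $d\ll\sqrt N$ to $d\ll N$, and no further. We also find the cost in time of discarding the Fisher. Under Gaussian gradient noise, the best time-invariant optimiser with iterate averaging mixes in $\Theta(N/B+\kappa B/N)$ steps, at batch size $B$ and condition number $\kappa$.

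## 1 Introduction

A stochastic optimiser with a constant learning rate never settles, and one may hope that its fluctuations represent Bayesian uncertainty. Smith et al. (2018) made this case for minibatch NGD,

$$\Delta\omega=-\epsilon F^{-1}\hat g(\omega).\tag{1}$$

Here $F$ is the Fisher information, and $\hat g$ is the mean gradient over $B$ of the $N$ training examples. They identify the covariance of the per-example gradients with $F$, and obtain the posterior at temperature $\epsilon L$, where

$$L=\frac{N}{2B}\Big(1-\frac BN\Big).$$

No noise is injected, and the preconditioner never sees the labels.

On a finite training set the two matrices differ. After whitening, each of their $d^2$ entries is typically off by about $N^{-1/2}$, and NGD passes all of these errors to its samples. We show that all but $d$ of them can be removed without estimating either matrix. Consider

$$v_{t+1}=v_t-\eta\big[\hat g(\omega_t+Lv_t)+\gamma\omega_t\big],\qquad \omega_{t+1}=\omega_t+v_{t+1},\tag{2}$$

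where $\gamma\ge0$ is the weight decay. This is Nesterov's update with momentum coefficient one and a look-ahead of $L$ steps. Each eigendirection of $F$ oscillates at its own frequency, so spurious correlations between directions average out. We prove the following.

- NGD cannot sample the posterior accurately beyond $d\approx\sqrt N$.
- Equation 2 attains the optimal error $d/N$ as $\eta\to0$, for generic inputs with delocalised singular vectors. This holds at every batch size $1\le B<N$. It extends to Gaussian priors and overparameterised models, with $d$ replaced by the effective dimension.
- Under Gaussian gradient noise, the Fisher shortens the mixing time by more than a constant factor exactly when $B\gg N/\sqrt\kappa$.

Section 2 reviews earlier work, and Section 3 computes the minibatch noise. We prove the lower bounds in Section 4, analyse Equation 2 in Section 5, and study mixing times in Section 6. Two longer proofs are in the appendix.

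## 2 Related work

Mandt et al. (2017) treat constant-step SGD as approximate inference. Negrea et al. (2022) prove the corresponding scaling limits in fixed dimension, including momentum and iterate averaging. Other samplers inject noise or correct for the measured gradient covariance (Welling and Teh, 2011; Ahn et al., 2012; Chen et al., 2014; Matthews and Weare, 2018). Our lower bounds do not apply to those samplers, or to the label-dependent preconditioner of Mandt et al. The ratio $d^2/N$ also appears in the regression bootstrap (Bickel and Freedman, 1983).

The recursion in Equation 2 is not new. Flammarion and Bach (2015) analyse it on quadratics, and Ollivier (2017) uses a related one to approximate natural gradients. The look-ahead acts as Hessian-driven damping (Alvarez et al., 2002). Balancing friction against gradient noise is the principle behind Chen et al. (2014). Our proof uses the averaging of weakly damped oscillators, in the spirit of the effective equations of Kuksin (2010). Our contribution is the optimal dependence on dimension, in a regime where friction and noise do not balance.

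Van Scoy and Lessard (2021) trade convergence speed against noise amplification. Section 6 asks instead how quickly noise can be accumulated. Its conformal map comes from gain margin theory (Tannenbaum, 1980), which Ugrinovskii et al. (2023) applied to optimisation.

## 3 Minibatch noise in function space

We fix an input matrix $X$ with $N\ge2$ rows. The posterior is proportional to $e^{-C(\omega)}$, where

$$C(\omega)=\tfrac12|y-X\omega|^2+\tfrac12N\gamma|\omega|^2 .$$

We write $\omega_0$ for its mean and $r=y-X\omega_0$ for the residuals. The labels are drawn as $y\sim\mathcal N(X\omega^*,I)$. If $\gamma>0$, then $\omega^*$ is drawn from the prior. If $\gamma=0$, then $\omega^*$ is arbitrary and the prior is the Jeffreys prior.

We assume $F=X^\top X/N$ is positive definite. When $\gamma>0$ this loses nothing, because we can restrict $\omega$ to the span of the inputs. Gaussian process regression is therefore included. Since $F$ is constant, the correction terms of Smith et al. vanish, and for $\gamma=0$ their "stochastic NGD" is Equation 1.

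We work in an eigenbasis, so that $F=\mathrm{diag}(h_j)$ and $X=\sqrt N\,UF^{1/2}$ with $U^\top U=I$. Let $U_i\in\mathbb R^d$ be the $i$-th row of $U$, and define

$$s_j=\frac{h_j}{h_j+\gamma},\qquad d_{\rm eff}=\sum_js_j,\qquad \lambda_i=\sum_js_jU_{ij}^2,\qquad \lambda=\frac N{N-1}\max_i\lambda_i .$$

The $\lambda_i$ are the leverages, and they sum to $d_{\rm eff}$. We write $s=\mathrm{diag}(s_j)$ and $|z|_s^2=z^\top sz$.

In the whitened coordinates $z_j=\sqrt{N(h_j+\gamma)}\,(\omega-\omega_0)_j$, the posterior is $\mathcal N(0,I)$. The residual vector at $z$ is $e(z)=r-Us^{1/2}z$, so $|e(z)-e(z')|=|z-z'|_s$.

Let $W$ be the 2-Wasserstein distance between the laws of $X\omega$ under a sampler and under the posterior. The **error** of the sampler is

$$\mathcal E=\mathbb E_y\,W^2 .$$

We do not divide by $N$ or $d$. A small error means that all $N$ predictions are jointly close to a posterior sample.

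Each step draws a fresh batch of size $1\le B<N$ without replacement. At a point with residual vector $e$, write $\hat g=\mathbb E\hat g+(F/N)^{1/2}n(e)$. For a given batch, $n(e)$ is linear in $e$. The variance formula for sampling without replacement gives

$$\mathrm{Cov}\,n(e)=2L\,S(e),\qquad S(e)=\frac{N\sum_ie_i^2U_iU_i^\top-U^\top ee^\top U}{N-1},\qquad \mathrm{Tr}\big(sS(e)\big)\le\lambda|e|^2.\tag{3}$$

The approximation of Smith et al. amounts to setting $S=I$.

We will use the Bures metric on positive semi-definite matrices (Bhatia et al., 2019). For square factors $a$ and $b$, it is $\mathcal B(aa^\top,bb^\top)=\min_O\|a-bO\|_F$, where $O$ ranges over orthogonal matrices. In particular $\mathcal B(A,I)=\|A^{1/2}-I\|_F$. Gelbrich (1990) proved that any two square-integrable random vectors satisfy

$$\mathcal B(\mathrm{Cov}\,\xi,\mathrm{Cov}\,\xi')^2\le\mathbb E|\xi-\xi'|^2.\tag{4}$$

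## 4 Lower bounds for natural gradients and minibatch noise

**Theorem 1.** *We assume $\gamma=0$ and $\lambda<1$. For any $B$ and $0<\epsilon<2$ chosen independently of the labels, any stationary distribution of NGD has*

$$\mathcal E\ge\frac1{24}\sum_i\lambda_i^2(1-\lambda_i)^2\ge\frac{(1-\lambda)^2}{24}\,\frac{d^2}{N}.$$

*Proof.* We may assume finite second moments, since otherwise $W=\infty$. The update is $z'=(1-\epsilon)z-\epsilon\,n(e(z))$. The stationary covariance is therefore $V=T\,\mathbb ES(e(z))$, where $T=2L\epsilon/(2-\epsilon)$.

Fix the labels, couple $z$ optimally with $z^0\sim\mathcal N(0,I)$, and let $\bar S=\mathbb ES(e(z^0))$. Equation 4 gives $\mathcal B(V,I)\le W$. Applied to $n(e(z))$ and $n(e(z^0))$ with a common batch, it gives $\mathcal B(V,T\bar S)\le\sqrt{T\lambda}\,W$. Hence

$$\mathcal B(T\bar S,I)\le(1+\sqrt T)\,W.\tag{5}$$

Put $c=N/(N-1)$ and $\Pi=UU^\top$. Then $r\sim\mathcal N(0,I-\Pi)$, and

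$$D:=\bar S-I=c\sum_i(r_i^2-\mathbb Er_i^2)\,U_iU_i^\top .$$

Let $A$ be the entrywise product $\Pi\circ(I-\Pi)=\mathrm{diag}(\lambda_i)-\Pi\circ\Pi$. By the Schur product theorem, $0\preceq A\preceq I/c$. Wick's formula gives

$$\mathbb E_y\mathrm{Tr}D^2=2c^2\,\mathrm{Tr}A^2,\qquad \mathbb E_y\mathrm{Tr}D^3=8c^3\,\mathrm{Tr}A^3\le4\,\mathbb E_y\mathrm{Tr}D^2 .$$

For $x\ge-1$ we have $(\sqrt{1+x}-1)^2\ge x^2/(4+2x)$. Applying Cauchy–Schwarz over eigenvalues and labels,

$$\delta_0:=\mathbb E_y\mathcal B(\bar S,I)^2\ge\frac{(\mathbb E_y\mathrm{Tr}D^2)^2}{\mathbb E_y\mathrm{Tr}(4D^2+2D^3)}\ge\frac{\mathbb E_y\mathrm{Tr}D^2}{12}\ge\frac16\sum_i\lambda_i^2(1-\lambda_i)^2 .$$

Since $\mathbb E_y\mathrm{Tr}\bar S=d$, we also have $\delta_0=2d-2\,\mathbb E_y\mathrm{Tr}\bar S^{1/2}\le2d$. Therefore

$$\mathbb E_y\mathcal B(T\bar S,I)^2=d(\sqrt T-1)^2+\sqrt T\,\delta_0\ge\tfrac12(1+T)\delta_0\ge\tfrac14(1+\sqrt T)^2\delta_0 .$$

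Equation 5 now gives $\mathcal E\ge\delta_0/4$. The last inequality of the theorem follows from $\sum_i\lambda_i=d$. ∎

We next bound what other optimisers could achieve. Call a sampler **homogeneous** if the law of $\omega-\omega_0$ depends on the labels only through $r$, and multiplying $r$ by $a>0$ multiplies $\omega-\omega_0$ by $a$ in law.

Suppose the steps and look-aheads of an optimiser are linear in past gradients and weight decay terms, with label-independent matrix coefficients. Scaling the labels and the initial point then scales every iterate. When $\gamma=0$, adding $Xw$ to the labels and $w$ to the initial point shifts every iterate by $w$. So any limiting law that does not depend on the initial point is homogeneous. This covers Equations 1 and 2, damped or approximate Fisher preconditioners, momentum and iterate averaging.

**Theorem 2.** *Every homogeneous sampler has $\mathcal E\ge d_{\rm eff}/(2N+1)$.*

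*Proof.* The vector $r$ is a centred Gaussian of some rank $m\le N$. If $m=0$, homogeneity forces $\omega=\omega_0$ and $\mathcal E=d_{\rm eff}$. Otherwise $r=\chi\theta$, where $\chi$ has the chi distribution with $m$ degrees of freedom and is independent of $\theta$.

The root mean square of $|X(\omega-\omega_0)|$ equals $\chi\,k(\theta)$ under the sampler, for some function $k$. It equals $\sqrt{d_{\rm eff}}$ under the posterior. Thus $W\ge|\chi k(\theta)-\sqrt{d_{\rm eff}}|$. Minimising over the value of $k(\theta)$ gives $\mathcal E\ge d_{\rm eff}\mathrm{Var}(\chi)/m$.

Finally, $\mathrm{Cov}(\chi,\chi^2)=\mathbb E\chi$ and $\mathrm{Var}(\chi^2)=2m$. Cauchy–Schwarz gives $2m\,\mathrm{Var}\,\chi\ge(\mathbb E\chi)^2=m-\mathrm{Var}\,\chi$. Hence $\mathrm{Var}(\chi)/m\ge1/(2m+1)$. ∎

## 5 Posterior sampling with momentum

Theorems 1 and 2 leave a gap of a factor $d$. Our main result closes it. Define

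$$\Gamma=\sum_js_j\sum_iU_{ij}^4 .$$

We always have $\Gamma\ge d_{\rm eff}/N$. The two have the same order when each singular vector is spread across the training set.

**Theorem 3.** *We assume $\lambda<1$, and that the numbers $\sqrt{h_j+\gamma}$ are linearly independent over the rationals. For every $1\le B<N$ and all sufficiently small $\eta$, Equation 2 converges in law from any initial point to a unique stationary distribution. Its error satisfies*

$$\limsup_{\eta\to0}\mathcal E\le\frac{26\,\Gamma}{(1-\sqrt\lambda)^2}.$$

The proof is in Appendix A. The bound does not involve the condition number, and the independence assumption holds for almost every $X$.

For example, let the inputs be independent centred Gaussians with any positive definite covariance. Given the spectrum, $U$ is uniformly distributed, so $\mathbb E\Gamma=3d_{\rm eff}/(N+2)$. If $d_{\rm eff}\le N/2$, concentration on the sphere gives $\lambda\le3/4$ with probability tending to one. The error is then $O(d_{\rm eff}/N)$ in probability, which matches Theorem 2. With $\gamma=0$ and $d=N^{3/4}$, the error of NGD grows at least as fast as $N^{1/2}$, while that of Equation 2 falls as $N^{-1/4}$.

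If the Fisher is available, the factor $d$ can be gained for arbitrary inputs by detuning the preconditioner slightly.

**Theorem 4.** *We assume only that $\gamma=0$ and $\lambda<1$. For every $\delta>0$ there is a label-independent matrix $P$, with $F^{-1}\preceq P\preceq(1+\delta)F^{-1}$, such that Equation 2 with $P\hat g$ in place of $\hat g$ satisfies*

$$\limsup_{\eta\to0}\mathcal E\le\frac{78}{(1-\sqrt\lambda)^2}\cdot\frac{\sum_i\lambda_i^2}{d+2}.$$

*Proof.* Choose a diagonal $\Lambda$ with entries in $[1,1+\delta]$ whose square roots are rationally independent. For an orthogonal $O$, set $P=F^{-1/2}O\Lambda O^\top F^{-1/2}$. After a linear change of parameters, the preconditioned method is Equation 2 for the input matrix $\sqrt N\,UO\Lambda^{1/2}$. The leverages and the posterior over predictions are unchanged. For uniformly random $O$, the mean of $\Gamma$ is $3\sum_i\lambda_i^2/(d+2)$. Fix an $O$ that does at least this well, and apply Theorem 3. ∎

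Since $\sum_i\lambda_i^2\le\lambda d$, this error vanishes whenever the largest leverage does.

## 6 Mixing times without the Fisher information

We now ask how much time is lost by discarding the Fisher. To isolate this question, we set $\gamma=0$ and adopt the noise model of Smith et al.,

$$\hat g_t(u)=F(u-\omega_0)+\xi_t,\qquad \xi_t\sim\mathcal N(0,qF/N)\text{ independently},\qquad q=N/B-1 .$$

We assume $q\ge2$, and that the spectrum of $F$ lies in $[1/\kappa,1]$ with $\kappa\ge2$. A **time-invariant optimiser** evaluates gradients at points $u_t$ and reports averages $\omega_t$, where

$$u_t=\omega_{\rm init}-\sum_{j=1}^tK_j\,\hat g_{t-j}(u_{t-j}),\qquad \omega_t=\sum_{j\ge0}R_ju_{t-j}.$$

Here $u_t=\omega_{\rm init}$ for $t\le0$, the $K_j$ are arbitrary real numbers, and the weights $R_j\ge0$ sum to one. All coefficients may depend on $q$ and $\kappa$. The class allows any number of momentum buffers.

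Let $K(\zeta)$ and $R(\zeta)$ be the generating functions. For an eigenvalue $h$, define

$$w(\zeta)=\sum_jw_j\zeta^j=R(\zeta)\,\frac{hK(\zeta)}{1+hK(\zeta)}.$$

Solving the recursion along the corresponding eigenvector shows that the initial displacement is multiplied by $b_t=1-\sum_{j\le t}w_j$. The ratio of the sample variance to the posterior variance is $\nu_t=q\sum_{j\le t}w_j^2$.

Let $t_{\rm mix}(\delta)$ be the first time from which $|b_t|\le\delta$ and $|\nu_t-1|\le\delta$ always hold, for all $h\in[1/\kappa,1]$. NGD with $\epsilon=2/(q+1)$ meets these conditions in $O(q\log(1/\delta))$ steps.

**Theorem 5.** *Every time-invariant optimiser has $t_{\rm mix}(1/2)\ge\max\{q/6,\ \kappa/(128q)\}$.*

*Proof.* Suppose $t=t_{\rm mix}(1/2)$ is finite. Cauchy–Schwarz gives $\frac14\le(1-b_t)^2\le t\nu_t/q\le3t/(2q)$, which is the first bound.

Put $m=1/\kappa$. For each $h\in[m,1]$ the $w_j$ are square summable, so $w$ is analytic on the unit disc. Hence $H=-1/K=h-hR/w$ is meromorphic there. It does not depend on $h$, and it has a pole at $0$.

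Since $w=hR/(h-H)$, the function $R$ vanishes wherever $H$ takes a value in $[m,1]$. If this happened once, the open mapping theorem would give $R$ uncountably many zeros. So $H$ omits $[m,1]$.

The map $J(\zeta)=\frac{1+m}2-\frac{1-m}4(\zeta+\zeta^{-1})$ sends the disc conformally onto the complement of $[m,1]$ in the sphere. Thus $H=J\circ\varphi$, where $\varphi$ is an analytic self-map of the disc with $\varphi(0)=0$.

Rogosinski's theorem states that composing an analytic function with such a $\varphi$ cannot increase the sum of the squared moduli of its Taylor coefficients of orders $1,\dots,t$ (Duren, 1983, Theorem 6.2). For $h=\frac{1+m}2-\frac{1-m}2\cos\phi$, we have

$$\frac h{h-J(\zeta)}=\frac{2h}{\sqrt{(h-m)(1-h)}}\sum_{j\ge1}\sin(j\phi)\,\zeta^j .$$

At $h=2m/(1+m)$, each squared coefficient is at most $16m/(1-m)^2\le64/\kappa$. Averaging with the weights $R_j$ cannot increase the truncated sum of squares either. Hence $\frac12\le\nu_t\le64qt/\kappa$. ∎

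One extra buffer attains this bound, without knowledge of $\kappa$. Starting from $(\theta,v,p)=(\omega_{\rm init},0,0)$, iterate

$$\begin{aligned}(q+1)\,p_{t+1}&=(q-1)\,p_t-\tfrac14\,\hat g_t\big(\theta_t+(2q+1)v_t+(4q-2)p_t\big),\\ v_{t+1}&=v_t+p_t+p_{t+1},\\ \theta_{t+1}&=\theta_t+v_t+v_{t+1},\end{aligned}\tag{6}$$

and report $\omega_t=\theta_t+\beta v_t$, where $\beta=\sqrt{2q+1-2/q}$.

**Theorem 6.** *Equation 6 is a time-invariant optimiser. Its output converges in law to exactly the posterior whenever $0\prec F\preceq I$, and for $0<\delta<1$,*

$$t_{\rm mix}(\delta)\le\big\lceil288\,(q+\kappa/q)\log(40/\delta)\big\rceil .$$

The proof is in Appendix B. Up to the batch size $B\approx N/\sqrt\kappa$, a constant number of epochs suffices, as for NGD. Beyond it, larger batches increase the number of steps, because their noise is too weak to heat the flat directions quickly.

## 7 Conclusions

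In Bayesian linear regression, NGD is a factor $d$ less accurate than minibatch noise allows. Momentum with a look-ahead recovers this factor, and no homogeneous sampler improves on the resulting rate $d/N$. Under Gaussian gradient noise, the optimal mixing time of a time-invariant optimiser is $\Theta(N/B+\kappa B/N)$.

Our proofs are confined to quadratic costs. Theorem 3 gives no rate in $\eta$. The optimal accuracy and the optimal speed are attained by different optimisers under different noise models, and we do not claim that they can be attained together.

## Appendix

### A. Proof of Theorem 3

We fix the labels until Step 5. Let $\mu_j=h_j+\gamma$ and $\alpha_j=\sqrt{\eta\mu_j}$, and define

$$z_j=\sqrt{N\mu_j}\,(\omega-v/2-\omega_0)_j,\qquad p_j=\sqrt{N/\eta}\;v_j,\qquad Z_j=(z_j,p_j).$$

The iterate has whitened coordinates $z+\alpha p/2$, and the look-ahead point has $\hat z=z+(L+\frac12)\alpha p$. The diagonal matrices $F$ and $s$ act on $Z\in\mathbb R^{2d}$ by scaling each pair $Z_j$.

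**Step 1: the stationary distribution.** The coordinate $x=(\omega-\omega_0)_j$ obeys

$$x_{t+1}=(2-a-b)x_t-(1-b)x_{t-1}-\eta\sqrt{h_j/N}\,n_{t,j},\qquad a=\eta\mu_j,\quad b=\eta Lh_j .$$

This recursion is stable for small $\eta$. Suppose its last term is stationary white noise of variance $\sigma^2$. The Yule–Walker equations then give

$$\mathrm{Var}\,\frac{x_t+x_{t-1}}2=\frac{\sigma^2}{2ab},\qquad \mathrm{Var}(x_t-x_{t-1})=\frac{2\sigma^2}{b(4-a-2b)} .$$

So if $\mathbb En_j^2=2Lm_j$, we obtain

$$\mathbb Ez_j^2=m_j,\qquad \mathbb Ep_j^2=(1+O(\eta))\,m_j,\qquad \mathbb E\hat z_j^2=(1+O(\sqrt\eta))\,m_j.\tag{7}$$

Consider sequences $\hat z_t$ that are a fixed square-integrable function of the batches before time $t$. Each defines a stationary martingale difference $n_t(e(\hat z_t))$, and the recursion turns this noise into a new sequence of the same kind. By Equations 3 and 7, this map multiplies the squared distance $\mathbb E|\cdot|_s^2$ by at most $\lambda'=\lambda(1+O(\sqrt\eta))<1$. Its fixed point is a stationary solution, and

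$$\mathbb E|Z|^2\le C_0(1+|r|^2),\tag{8}$$

where $C_0$ is independent of the labels and of small $\eta$.

Now drive any other solution with the same batches, and let $\delta_t$ be the difference of the look-ahead points. The same estimate gives

$$\sum_{t\le k}\mathbb E|\delta_t|_s^2\le C_1+\lambda'\sum_{t\le k}\mathbb E|\delta_t|_s^2,$$

with $C_1$ independent of $k$. The series therefore converges. By stability, the difference of the full states tends to zero in $L^2$. This proves convergence and uniqueness.

**Step 2: averaging.** Take a sequence $\eta\to0$ that attains $\limsup W$. By Equation 8, the stationary laws converge weakly along a subsequence to a law $\nu$ with finite second moments.

Let $Q_\phi$ rotate each pair $Z_j$ to $(z_j^\phi,\ o_j\cdot Z_j)$, where

$$z_j^\phi=z_j\cos\phi_j+p_j\sin\phi_j,\qquad o_j=(-\sin\phi_j,\cos\phi_j).$$

One step of Equation 2 reads

$$Z_j'=(Q_\alpha Z)_j-\Big(\tfrac12\alpha_j\sqrt{\eta h_j}\,n_j,\ \ \eta Lh_jp_j+\sqrt{\eta h_j}\,n_j\Big)+O\big(\eta^{3/2}(1+|Z|)\big).\tag{9}$$

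In particular $|Z'-Z|=O(\sqrt\eta\,(1+|Z|))$. For $f\in C_c^\infty$, the increment $f(Z')-f(Z)$ therefore vanishes outside a fixed ball, and the following Taylor expansions are uniform.

At order $\sqrt\eta$, stationarity gives

$$\int\sum_j\sqrt{\mu_j}\,(p_j\partial_{z_j}-z_j\partial_{p_j})f\,d\nu=0 .$$

So $\nu$ is invariant under the flow $Q_{t\sqrt\mu}$. The frequencies are rationally independent, so this flow is dense in the torus by Kronecker's theorem. Hence $\nu$ is invariant under every $Q_\phi$.

If $f$ is itself invariant, we expand about $Q_\alpha Z$ in Equation 9. At order $\eta$ this gives $\int\mathcal Lf\,d\nu=0$, where

$$\mathcal Lf=-\sum_jh_jp_j\,\partial_{p_j}f+\sum_{j,l}\sqrt{h_jh_l}\,S_{jl}(e(z))\,\partial_{p_j}\partial_{p_l}f .$$

Apply this to the torus average of an arbitrary $f\in C_c^\infty$, and use the invariance of $\nu$. We obtain $\int\bar{\mathcal L}f\,d\nu=0$, where $\bar{\mathcal L}$ is the generator of

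$$dZ=-\tfrac12FZ\,dt+F^{1/2}\Sigma(Z)^{1/2}d\mathcal W,\qquad \Sigma_{jl}(Z)=2\int S_{jl}(e(z^\phi))\,o_jo_l^\top\,d\phi.\tag{10}$$

Here $\mathcal W$ is a Brownian motion, $\Sigma_{jl}$ is a $2\times2$ block, and $d\phi$ is the uniform probability measure on the torus.

Echeverría's theorem (Ethier and Kurtz, 1986, Theorem 4.9.17) concerns an operator that is defined on a dense subalgebra of $C_0(\mathbb R^{2d})$ and satisfies the positive maximum principle. It states that any probability measure annihilating the range of the operator is the marginal of a stationary solution of its martingale problem. Our coefficients are continuous with linear growth. Equation 10 therefore has a stationary weak solution $Z_t$ with marginal $\nu$.

**Step 3: convergence of second moments.** Let $\psi(z)=|z|_s^2-\mathrm{Tr}(sS(e(z)))$. This is a quadratic polynomial, and its quadratic part is at least $(1-\lambda)|z|_s^2$. By Equations 7 and 8, its stationary mean tends to zero with $\eta$.

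Its mean under $\nu$ is also zero. Indeed, Equation 10 gives $\mathbb E|Z_j|^2=\mathbb E\,\mathrm{Tr}\Sigma_{jj}$, and torus invariance turns this into $\mathbb Ez_j^2=\mathbb ES_{jj}$.

Since $\psi$ is bounded below, it is uniformly integrable along the subsequence, and hence so is $|z|^2$. The laws of $z$, and of $z+\alpha p/2$, thus converge in Wasserstein distance to the $z$-marginal of $\nu$.

**Step 4: coupling with the posterior.** Define

$$\Phi(Z)=\mathcal B\big(s^{1/2}\Sigma(Z)s^{1/2},\,s\big)=\min_O\big\|s^{1/2}(\Sigma(Z)^{1/2}-O)\big\|_F ,$$

and let $O(Z)$ be a measurable minimiser. Start $Z^0$ from an independent standard Gaussian, and solve

$$dZ^0=-\tfrac12FZ^0dt+F^{1/2}O(Z)\,d\mathcal W .$$

The process $\int O(Z)\,d\mathcal W$ is a Brownian motion, so $Z_t^0\sim\mathcal N(0,I)$ at all times.

We apply the Itô isometry to each coordinate of $Z-Z^0$. Each eigenvalue cancels, because $\int_0^\infty h_je^{-h_jt}dt=1$. Hence

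$$\lim_{t\to\infty}\mathbb E|Z_t-Z_t^0|_s^2=\mathbb E_\nu\Phi^2=:\mathcal D^2 .$$

With Step 3, this shows $\limsup W\le\mathcal D$.

Next, $\Sigma(Z)$ is the covariance of the vector with blocks $L^{-1/2}n_j(e(z^\phi))\,o_j$, for a random batch and a random $\phi$. Use the same batch and angles at two points $Z$ and $\tilde Z$. Equations 3 and 4 give

$$|\Phi(Z)-\Phi(\tilde Z)|^2\le2\lambda\int|z^\phi-\tilde z^\phi|_s^2\,d\phi=\lambda|Z-\tilde Z|_s^2 .$$

Therefore $\mathcal D\le(\mathbb E\Phi(Z^0)^2)^{1/2}+\sqrt\lambda\,\mathcal D$. To bound $\Phi$, take $O=I$ and use $(\Sigma^{1/2}-I)^2\preceq(\Sigma-I)^2$. We conclude that

$$(1-\sqrt\lambda)^2\limsup_{\eta\to0}W^2\le\sum_{j,l}s_j\,\mathbb E\big\|\Sigma_{jl}(Z^0)-\delta_{jl}I\big\|_F^2.\tag{11}$$

**Step 5: averaging over labels.** The right side of Equation 11 depends only on the law of $Z^0$, so we take $Z^0$ independent of $y$. For each $\phi$, the vector $e(z^\phi)$ is then the residual of an exact posterior sample, and its law is $\mathcal N(0,I_N)$. When $\gamma>0$, this holds because a posterior sample and $\omega^*$ have the same joint law with $y$. When $\gamma=0$, it follows from $r\sim\mathcal N(0,I-UU^\top)$.

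Let $G_{jl}=\sum_iU_{ij}^2U_{il}^2$ and $c=N/(N-1)\le2$. The entry $S_{jj}$ is a Gaussian quadratic form with mean $1$. Since $G_{jj}\ge1/N$, its variance is

$$\frac{2(N^2G_{jj}-2NG_{jj}+1)}{(N-1)^2}\le2c\,G_{jj}\le4G_{jj}.$$

We have $\Sigma_{jj}-I=2\int(S_{jj}-1)\,o_jo_j^\top d\phi$. By Jensen's inequality, the diagonal blocks contribute at most $16\Gamma$ to the label average of Equation 11.

Now let $j\ne l$. Shifting $\phi_j$ by $\pi$ reverses both $o_j$ and $z_j^\phi$, and likewise for $l$. So only the monomial $z_jz_l$ of the quadratic $S_{jl}(e(z))$ survives in Equation 10. In particular, every term involving the labels disappears. The surviving coefficient is

$$c_{jl}=\sqrt{s_js_l}\;\frac{2NG_{jl}-1}{N-1}.$$

Since $\int z_j^\phi o_j\,d\phi=\frac12(-p_j,z_j)$, we get $\mathbb E\|\Sigma_{jl}\|_F^2=c_{jl}^2$. With $\tilde G=s^{1/2}Gs^{1/2}$, the off-diagonal blocks therefore contribute at most

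$$c^2\big(4\|\tilde G\|_F^2+d_{\rm eff}^2/N^2\big).$$

The matrix $\tilde G$ is positive semi-definite with trace $\Gamma$. It is similar to the nonnegative matrix $Gs$, whose row sums are $\sum_iU_{ij}^2\lambda_i\le1/c$. Hence $\|\tilde G\|_F^2\le\Gamma/c$. Also $d_{\rm eff}/N\le\min(\Gamma,1/c)$. The off-diagonal contribution is thus at most $5c\Gamma\le10\Gamma$.

The label average of the right side of Equation 11 is therefore at most $26\Gamma$. Equation 8 provides an integrable bound on $W^2$, so the reverse Fatou lemma completes the proof. ∎

### B. Proof of Theorem 6

We first record a bound on matrix powers, of the type used by Szehr et al. (2015).

**Lemma.** *If a $3\times3$ matrix $M$ has $\|M\|\le1$ and spectral radius at most $\rho\in(0,1)$, then $\|M^t\|\le27\rho^{(t-3)/2}$.*

*Proof.* Let $\Theta$ be the Blaschke product whose zeros are the eigenvalues of $M$. On the circle $|\zeta|=\sqrt\rho$, each factor has modulus at least $(\sqrt\rho-\rho)/(1-\rho^{3/2})\ge\sqrt\rho/3$. So $\psi=\zeta^t/\Theta$ is bounded there by $27\rho^{(t-3)/2}$.

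Expand $\psi=\sum_j\psi_j\zeta^j$ for $|\zeta|>\rho$. On the unit circle, $\tilde\psi=\sum_j\psi_j\rho^{(j+|j|)/2}\zeta^j$ is a Poisson average of $\psi(\sqrt\rho\,\cdot)$, so it obeys the same bound. It differs from $\psi$ by a polynomial. Hence $f=\Theta\tilde\psi$ is analytic on the closed disc, and $f(M)=M^t$ because $\Theta(M)=0$. Von Neumann's inequality, $\|f(M)\|\le\max_{|\zeta|=1}|f|$, finishes the proof. ∎

**The output is an average.** Put $\sigma=(1-\zeta)/(1+\zeta)$. Measuring $\theta$ from $\omega_{\rm init}$, the generating functions satisfy $v=\sigma\theta$ and $p=\sigma^2\theta$. Hence

$$R=\frac{1+\beta\sigma}{(1+(2q-1)\sigma)(1+2\sigma)} .$$

For $\ell\ge1$, the Taylor coefficients of $1/(1+\ell\sigma)$ in $\zeta$ are nonnegative and sum to one. When $0\le\beta\le\ell$, the same holds for

$$\frac{1+\beta\sigma}{1+\ell\sigma}=\frac\beta\ell+\frac{1-\beta/\ell}{1+\ell\sigma}.$$

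Since $\beta\le2q-1$, Equation 6 belongs to our class.

**The stationary variance.** Fix an eigenvalue $h\in(0,1]$, and define

$$a=h/8,\qquad a_1=2qa,\qquad a_2=1+(2q-3)a,\qquad a_3=q-(4q-2)a .$$

The choice of $\beta$ gives the identity

$$\Delta:=a_1a_2-aa_3=qa\,(a_2+a\beta^2)\ge qa .$$

For the state $Y=(\theta-\omega_0,v,p)^\top$, Equation 6 rearranges to

$$Y'-Y=A(Y'+Y)-\frac{\xi}{4a_3}\begin{pmatrix}0\\0\\1\end{pmatrix},\qquad A=\begin{pmatrix}0&1&0\\0&0&1\\-a/a_3&-a_1/a_3&-a_2/a_3\end{pmatrix}.$$

A covariance $V$ is stationary when $-2(AV+VA^\top)$ equals the covariance of the noise term. Direct multiplication verifies this for the positive definite matrix

$$V=\frac{qa^2}{Nh\Delta}\begin{pmatrix}a_2/a&0&-1\\0&1&0\\-1&0&a_1/a_3\end{pmatrix}.$$

By the identity for $\Delta$, the variance of $\theta+\beta v$ is $1/(Nh)$, which is the posterior variance. We also have $(V^{-1})_{11}=2Nh$.

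Let $M=V^{-1/2}(I-A)^{-1}(I+A)V^{1/2}$. Stationarity of $V$ implies $\|M\|\le1$. The initial state is a multiple of $(1,0,0)^\top$, and the covariance at time $t$ is $V^{1/2}(I-M^t(M^t)^\top)V^{1/2}$. Consequently

$$|b_t|\le\sqrt2\,\|M^t\|,\qquad 0\le1-\nu_t\le\|M^t\|^2.\tag{12}$$

**The spectral radius.** The eigenvalues of $A$ are the roots of $a_3x^3+a_2x^2+a_1x+a$. The coefficients and $\Delta$ are positive, so the roots lie in the open left half-plane. The ratios $a_2/a_3$, $a_1/a_3$ and $a/a_3$ are at most $3/2$, $1/2$ and $1/8$, so every root has modulus below $2$.

The negative reciprocals of the roots sum to $a_1/a=2q$. Every real root is therefore at most $-1/(2q)$.

Suppose there is a complex pair with real part $-k$, together with a real root $x_0$. Expanding the cubic gives $\Delta/a_3^2=2k(x_0^2+a_1/a_3)$ and $|x_0|\le a_2/a_3$. Thus

$$2k\ge\frac{\Delta}{a_2^2+a_1a_3}\ge\frac{qa}{2+3q^2a}.$$

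With $\tau=q+1/(qh)$, every root therefore satisfies $\mathrm{Re}\,x\le-1/(32\tau)$. The eigenvalues $(1+x)/(1-x)$ of $M$ have squared modulus

$$1+\frac{4\,\mathrm{Re}\,x}{|1-x|^2}\le1-\frac1{72\tau}.$$

The lemma with $\rho=e^{-1/(144\tau)}$ gives $\|M^t\|\le28\,e^{-t/(288\tau)}$. The output is Gaussian, so Equation 12 proves convergence to the posterior. Since $\tau\le q+\kappa/q$ for $h\ge1/\kappa$, it also proves the bound on the mixing time. ∎
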